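# From Joint Schedules to Predictive Recursion: A Sharp 2/3 Scaling Law for Newton's Mixture Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive recursion is Newton's one-pass estimator of a mixing distribution. Its known Kullback–Leibler rate is nearly $n^{-1/3}$. It has been open how fast the recursion can converge with well-chosen weights, and whether it can be nearly parametric. We answer both questions for Gaussian location mixtures on a compact interval, using intrinsic time and the batch-to-weight ratio as schedule coordinates. With weights $w_t=n^{-1/3-t/n}$, the last iterate has risk at most $n^{-2/3+o(1)}$, uniformly over all mixing distributions. The exponent $2/3$ is optimal. A lower bound of order $n^{-2/3}$ holds for all weights and batch sizes, even if they depend on past data, and for every average of the iterates. It also covers Poisson and binomial kernels. In contrast, the weights $w_t=n^{-1/2-t/n}$ give risk at most $n^{-1+o(1)}$ on an infinite-dimensional class of smooth mixing densities. The nearly parametric rate anticipated by Martin (2012) therefore occurs, but no schedule delivers it uniformly.

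## 1 Introduction

Predictive recursion (PR) fits a nonparametric mixture in a single pass (Newton et al., 1998; Newton, 2002). Each step averages the current mixing distribution with its posterior given one new observation. The method is used in empirical Bayes estimation and large-scale testing, and it is tuned through the sequence of averaging weights.

The statistical price of this simplicity has been unclear. Martin and Tokdar (2009) proved the Kullback–Leibler (KL) rate $o(n^{-(1-\gamma)})$ for weights $t^{-\gamma}$ with $2/3<\gamma<1$. This approaches $n^{-1/3}$, whereas likelihood-based estimators of Gaussian mixtures attain $n^{-1}$ up to logarithms (Ghosal and van der Vaart, 2001; Chen and Wu, 2026). Martin (2012) conjectured that PR can also be nearly parametric, at least in some cases, and proved this for a known finite support. The rate is among the open problems in Martin (2018).

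We separate two questions. The first concerns *obstruction*: which errors survive every choice of weights? The second concerns *attainment*: which weights remove the remaining errors?

Our coordinates and terminology come from the theory of Wang, Liu and Chen (2026) for least-squares SGD. They measure progress by an intrinsic time and noise by the ratio of batch size to learning rate. The loss then splits into a forcing term and a memory of past noise injections, and old injections impose a ceiling on what a schedule can achieve. PR is nonlinear, so their Volterra equation does not apply to it. Their coordinates do apply, and we use them to state a ceiling of a new kind.

### 1.1 Contributions and findings

For weights $w_t$ and batch sizes $B_t$, put $T=\sum_t w_t$, $r_t=B_t/w_t$ and $V=\sum_t w_t/r_t$. The results can be read from one balance:

$$
\underbrace{T^{-q_{\mathcal F}}}_{\text{forcing}}
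+\underbrace{(V/T)^2}_{\text{injection bias}}
\quad\xrightarrow{\;V\ge T^2/n\;}\quad
\underbrace{n^{-2q_{\mathcal F}/(q_{\mathcal F}+2)}}_{\text{risk}} .
$$

The second term has no counterpart in least squares. In PR, injected variance creates a systematic drift that suppresses rare components.

- **A ceiling for every joint schedule.** We exhibit one two-atom mixing distribution on which PR has squared Hellinger error at least $cn^{-2/3}$. The bound covers adaptive weights, mini-batches, stopping rules and iterate averaging (Theorem 2).
- **A schedule that reaches the ceiling.** We prove a forcing–memory inequality for the Gaussian kernel (Theorem 3). It gives KL risk $n^{-2/3+o(1)}$ for the unmodified recursion, uniformly over all mixing distributions, including discrete ones (Theorem 4).
- **A nearly parametric regime.** Suppose the log-density of the truth relative to the initial guess is entire, with growth at most $e^{C|\theta|^2}$. The same schedule shape then gives risk $n^{-1+o(1)}$ (Theorem 4).

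### 1.2 Related work

**Rates for predictive recursion.** Consistency on compact parameter sets is due to Tokdar et al. (2009). The closest rate result is that of Martin and Tokdar (2009), which holds almost surely and allows misspecification. Dixit and Martin (2023) explain why that rate is conservative, without improving its exponent. Favaro and Fortini (2026) still record its sharpness, and the need for $\gamma>2/3$, as open. These works fix one infinite weight sequence. Our upper bounds let the weights depend on $n$.

**The recursion as an optimization method.** PR is an online EM algorithm for the mixing distribution (Cappé and Moulines, 2009), and Flores (2026) studies its gradient-flow limit. On a finite parameter set it is the Soft-Bayes algorithm of Orseau et al. (2017). Their regret bound yields the rate $n^{-1/2}$ for an averaged predictor. Our upper bound improves on both exponents, $1/3$ and $1/2$.

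**Schedules and last iterates.** From Wang, Liu and Chen (2026) we take the schedule coordinates and the forcing–memory terminology. They also give a Cauchy–Schwarz treatment of the data budget. Geometric decay was analyzed for least squares by Ge et al. (2019). Bias proportional to the step size is known for strongly convex SGD (Dieuleveut et al., 2020).

**Borrowed proof techniques.** Lemma B.2 adapts the moving comparator of Zamani and Glineur (2023) and Liu and Zhou (2024). Lemma B.5 discretizes a gradient-flow estimate of Brézis (1973). Controlling gradient norms across geometric scales goes back to Allen-Zhu (2018). Hermite expansions are standard for Gaussian mixtures (Wu and Yang, 2020).

## 2 Problem setup and exact odds dynamics

### 2.1 Mixtures fitted by predictive recursion

Let $\Theta=[-M,M]$. The kernel is a natural exponential family,

$$k(x|\theta)=\exp\{\theta x-\Gamma(\theta)\},$$

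with densities taken relative to a probability measure $\mu$ on $\mathbb R$. We assume that $\Gamma$ is finite on $\mathbb R$ and that $\mu$ has at least three support points. This includes the Poisson kernel and the binomial kernel with at least two trials. The *Gaussian kernel* has $\mu=N(0,1)$ and $\Gamma(\theta)=\theta^2/2$.

The initial guess $P_0$ has a Lebesgue density on $\Theta$ that is bounded above and away from zero. Constants $c,C>0$ depend only on the kernel, $M$ and $P_0$, unless stated otherwise.

For a probability measure $Q$ on $\Theta$, write $m_Q=\int k(\cdot|\theta)\,Q(d\theta)$. The data are i.i.d. from $m^\star=m_{P^\star}$. The two losses are

$$
h^2(Q):=\int(\sqrt{m_Q}-\sqrt{m^\star})^2\,d\mu
\;\le\;
K(Q):=\int m^\star\log\frac{m^\star}{m_Q}\,d\mu .
$$

Let $m_t:=m_{P_t}$. Step $t$ draws a fresh batch $X_{t,1},\dots,X_{t,B_t}$ and sets

$$
P_t(d\theta)=P_{t-1}(d\theta)\Big[1-w_t+\frac{w_t}{B_t}\sum_{i=1}^{B_t}\frac{k(X_{t,i}|\theta)}{m_{t-1}(X_{t,i})}\Big]. \tag{1}
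$$

Newton's algorithm is the case $B_t\equiv1$.

A *schedule with budget $n$* chooses $w_t\in[0,1]$ and $B_t\in\mathbb N$ from past data and independent randomness, subject to $\sum_{t:\,w_t>0}B_t\le n$. We write $\mathbb E_{t-1}$ for expectation given everything before batch $t$. The schedule coordinates are

$$
T_t:=\sum_{u\le t}w_u,\qquad \frac1{r_t}:=\frac{w_t}{B_t},\qquad V_t:=\sum_{u\le t}\frac{w_u}{r_u}.
$$

By Cauchy–Schwarz, progress forces injection:

$$V_t\ge T_t^2/n. \tag{2}$$

### 2.2 Injection and the exact odds identity

For sets $I,I'$ of positive $P_0$-mass, define the odds $O_t(I,I'):=P_t(I)/P_t(I')$. At step $t$, let $m_I$ and $m_{I'}$ be the mixtures generated by $P_{t-1}(\cdot|I)$ and $P_{t-1}(\cdot|I')$.

**Lemma 1 (Exact odds identity).** *Set*

$$
D:=1-w_t+\frac1{r_t}\Big(1+\sum_{i=2}^{B_t}\frac{m_{I'}(X_{t,i})}{m_{t-1}(X_{t,i})}\Big),\qquad
Q:=\Big(1-\frac1{r_tD}\Big)P_{t-1}+\frac1{r_tD}P_{t-1}(\cdot|I').
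$$

*Then $Q$ is a probability measure, and*

$$
\frac{\mathbb E_{t-1}O_t(I,I')}{O_{t-1}(I,I')}
=1+w_t\,\mathbb E_{t-1}\Big[\frac1D\int(m_I-m_{I'})\frac{m^\star}{m_Q}\,d\mu\Big]. \tag{3}
$$

When $B_t=1$, we have $D=1$. The odds thus drift as if a fraction of order $1/r_t$ of the mass had already been moved to $I'$. This is how injected variance becomes bias.

## 3 Which errors survive every joint schedule?

**Theorem 2 (Ceiling for all schedules).** *There are constants $c,C$ with the following property. Let $\varepsilon\in(0,1)$ and $n\ge C\varepsilon^{-2}$, and put*

$$
a=c\,(\varepsilon/n)^{1/3},\qquad P^\star=(1-a)\,\delta_{-M}+a\,\delta_M .
$$

*For every schedule with budget $n$, with probability at least $1-\varepsilon$,*

$$
h(\bar P)\ge C^{-1}\varepsilon^{4/3}n^{-1/3}
\quad\text{for all }\bar P\in\operatorname{conv}\{P_0,P_1,\dots\}.
$$

The truth does not depend on the schedule, so the bound applies even to schedules designed with knowledge of $P^\star$.

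The proof shows that the small atom at $M$ is never found. Early in the run, the estimate has not yet concentrated near $-M$, and its spread masks the atom. Removing this spread takes intrinsic time of order $a^{-2}$. By then, (2) forces the average injection $V_t/T_t$ to be at least of order $a^{-2}/n$. For $a\lesssim n^{-1/3}$, this injection masks the atom in turn.

Remark A.2 extends the bound to truths with smooth positive densities and to averages over reorderings of the data.

## 4 How a decaying schedule reaches the ceiling

This section treats the Gaussian kernel, $B_t\equiv1$ and deterministic weights. Put

$$\Lambda_n:=\exp(\log n/\log\log n)=n^{o(1)}.$$

### 4.1 Forcing, memory, and feedback

Let $\mathcal H=L^2(m^\star d\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define

$$
\kappa_\theta:=\frac{k(\cdot|\theta)}{m^\star},\qquad
z_Q:=\frac{m_Q}{m^\star}-1,\qquad
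\Pi_\nu(d\theta)\propto e^{\langle\nu,\kappa_\theta\rangle}P_0(d\theta)\quad(\nu\in\mathcal H).
$$

The *forcing profile* of $P^\star$ is

$$
\mathcal F(T):=\inf_{Q,\nu}\Big\{\|z_Q\|^2+\frac{\mathrm{KL}(Q\|\Pi_\nu)}{T}+\frac{\|\nu\|^2}{T^2}\Big\}. \tag{4}
$$

For a real or $\mathcal H$-valued random variable $Y$, write $[\![Y]\!]:=(\mathbb E\|Y\|^2)^{1/2}$.

**Theorem 3 (Forcing–memory inequality).** *Let $n\ge C$ and $\omega\in[n^{-1/2},n^{-1/3}]$, and suppose $0<w_t\le\omega$. Split $\{1,\dots,n\}$ into consecutive nonempty blocks $\mathcal B_1,\dots,\mathcal B_S$, where $S\le2\log n$. Put*

$$
\tau_j=\sum_{t\in\mathcal B_j}w_t,\qquad
v_j=\sum_{t\in\mathcal B_j}\frac{w_t}{r_t},\qquad
f_j=\sum_{t\in\mathcal B_j}w_t\big(\omega+[\![K(P_{t-1})]\!]\big),
$$

*and $\tau_{S+1}=1$. Then, for every $P^\star$,*

$$
\mathbb EK(P_n)\le\Lambda_n^C\Big[\mathcal F(\tau_1)+\sum_{j=1}^S\frac{v_j+f_j^2}{\tau_{j+1}^2}+\omega^2\Big]. \tag{5}
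$$

Here $v_j$ is the variance injected in block $j$, and $f_j$ bounds the nonlinear feedback.

### 4.2 The ratio path and sharp sample rates

When the blocks shrink geometrically, (5) discounts an injection by the inverse square of its intrinsic age. The square-root allocation rule in Wang, Liu and Chen (2026) would then give a weight proportional to the remaining intrinsic time. This resembles our geometric schedule

$$w_t=\omega\,n^{-t/n},\qquad 1\le t\le n. \tag{6}$$

The best peak $\omega$ depends on the forcing exponent. For $\beta\in(0,1]$ and $A\ge1$, let $\mathcal P_\beta(A)$ consist of the distributions satisfying

$$
\frac{dP^\star}{dP_0}(\theta)\propto\exp\Big(\sum_{j\ge1}g_j\theta^j\Big),\qquad |g_j|\le A^j(j!)^{-\beta/2}.
$$

Let $\mathcal P_0(A)$ be the set of all probability measures on $\Theta$.

**Theorem 4 (Rates of the decaying schedule).** *Let $\beta\in[0,1]$, and use (6) with $\omega=n^{-(1+\beta)/(3+\beta)}$. For $n\ge C$,*

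$$
\sup_{P^\star\in\mathcal P_\beta(A)}\mathbb EK(P_n)\le\Lambda_n^C\,n^{-2(1+\beta)/(3+\beta)},
$$

*where $C$ may also depend on $A$ and $\beta$.*

Combining $\beta=0$ with Theorem 2 at $\varepsilon=1/2$ gives the main conclusion.

**Corollary 5 (Optimal worst-case exponent).** *For the Gaussian kernel and $n\ge C$,*

$$
c\,n^{-2/3}\le\inf\,\sup_{P^\star}\mathbb Eh^2(\bar P)\le\inf\,\sup_{P^\star}\mathbb EK(\bar P)\le\Lambda_n^C\,n^{-2/3}.
$$

*The infimum is over all schedules with budget $n$ and all data-dependent convex combinations $\bar P$ of the iterates.*

**Table 1. Attained rates, up to factors $n^{o(1)}$.**

| Class of truths | $q_{\mathcal F}$ | Peak weight | KL risk | Is the exponent optimal? |
|---|---|---|---|---|
| All distributions | $1$ | $n^{-1/3}$ | $n^{-2/3}$ | Yes, among all schedules |
| $\mathcal P_\beta(A)$, $0<\beta<1$ | $1+\beta$ | $n^{-\frac{1+\beta}{3+\beta}}$ | $n^{-\frac{2(1+\beta)}{3+\beta}}$ | Not determined here |
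| $\mathcal P_1(A)$ | $2$ | $n^{-1/2}$ | $n^{-1}$ | Yes, among all estimators |

The last exponent is optimal because $\mathcal P_1(A)$ contains the regular one-parameter family $dP^\star/dP_0\propto e^{g_1\theta}$, $|g_1|\le1$. The schedule in that row does not depend on $A$. For uniform $P_0$, it covers all truncated normal mixing densities and all densities whose logarithm is an algebraic or trigonometric polynomial.

## 5 Conclusion and discussion

For Gaussian location mixtures, the best worst-case KL exponent of PR is $2/3$. Reducing the forcing requires a long intrinsic time, and the data budget turns that time into injection bias. When the forcing decays quadratically, the two can be balanced at the parametric scale.

The results have three limitations. First, the upper bounds assume a known sample size and a well-specified univariate Gaussian kernel, and they exceed the lower bounds by a factor $\Lambda_n^C$. Second, the hard distribution in Theorem 2 depends on $n$, so that theorem does not give the rate at a fixed truth. Third, we have no matching lower bound for $0<\beta<1$.

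## References

- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Cappé, O. and Moulines, E. (2009). On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71.
- Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- Dixit, V. and Martin, R. (2023). Anytime valid and asymptotically optimal inference driven by predictive recursion. arXiv:2309.13441.
- Favaro, S. and Fortini, S. (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.
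- Flores, B. (2026). Newton's algorithm as a gradient flow. arXiv:2604.13341.
- Ge, R., Kakade, S., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule. *NeurIPS*.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- Martin, R. (2012). Convergence rate for predictive recursion estimation of finite mixtures. *Statist. Probab. Lett.* 82.
- Martin, R. (2018). On nonparametric estimation of a mixing density via the predictive recursion algorithm. arXiv:1812.02149.
- Martin, R. and Tokdar, S. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.* 3.
- Newton, M. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A* 64.
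- Newton, M., Quintana, F. and Zhang, Y. (1998). Nonparametric Bayes methods using predictive updating. In *Practical Nonparametric and Semiparametric Bayesian Statistics*. Springer.
- Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Tokdar, S., Martin, R. and Ghosh, J. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* 37.
- Wang, Y., Liu, F. and Chen, Y. (2026). From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv preprint, September 2026.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

## Organization and scope of the appendices

Appendix A proves the odds identity and the ceiling for every kernel of Section 2. Appendix B proves the Gaussian upper bounds. The two appendices are independent.

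## Notation guide

Rescale the parameter by $s(\theta):=(\theta+M)/(2M)\in[0,1]$. Write $s(Q):=\int s\,dQ$ and $s_t:=s(P_t)$. Define

$$\rho(x):=\max_{\theta,\theta'\in\Theta}\frac{k(x|\theta)}{k(x|\theta')}\le Ce^{2M|x|}.$$

Since $\partial_\theta k=(x-\Gamma'(\theta))k$, there is a function $\ell(x)=C(1+|x|)\rho(x)$ such that, for all $Q,Q'$,

$$
\rho^{-1}\le \frac{m_Q}{m_{Q'}}\le\rho,\qquad
|k(\cdot|\theta)-k(\cdot|\theta')|\le|s(\theta)-s(\theta')|\,\ell\,m_Q . \tag{7}
$$

Because $\Gamma$ is finite on $\mathbb R$, each fixed product of powers of $\rho$ and $\ell$ has a uniformly bounded mean under all mixtures.

## Appendix A. Proof of the ceiling

### A.1 The odds identity

*Proof of Lemma 1.* Drop the index $t$, and write $m=m_{t-1}$. Since $D\ge1/r$, the measure $Q$ is a probability. By (1), the odds are multiplied by

$$
1+\frac{r^{-1}\sum_i(m_I-m_{I'})(X_i)/m(X_i)}{1-w+r^{-1}\sum_i m_{I'}(X_i)/m(X_i)} .
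$$

The denominator is symmetric in the batch and equals $D\,m_Q(X_1)/m(X_1)$. By exchangeability and $B/r=w$, the fraction has conditional mean

$$w\,\mathbb E_{t-1}\frac{(m_I-m_{I'})(X_1)}{D\,m_Q(X_1)}.$$

Neither $D$ nor $Q$ depends on $X_1$, so integrating over $X_1$ gives (3).

For integrability, note that $D$ is a convex combination of $1$ and ratios in $[\rho(X_i)^{-1},\rho(X_i)]$. Jensen's inequality bounds the conditional means of $D$, $D^{-1}$ and $D^{-2}$ by $C$. A second application gives

$$c\le\mathbb E_{t-1}D^{-p}\le C,\qquad p=1,2. \tag{8}$$

∎

### A.2 Two drift bounds

For $0<b\le1/2$, define

$$
I_{\rm far}=\{s\ge\tfrac34\},\quad I_{\rm mid}=\{\tfrac14\le s\le\tfrac12\},\quad
I_1=\{s\le b\},\quad I_2=\{b<s\le2b\}.
$$

The following quantity adds the unresolved spread to the injection:

$$G_t:=\sum_{u\le t}w_us_{u-1}+V_t .$$

Both $G_t$ and $T_t$ are known before batch $t$ is drawn.

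**Lemma A.1 (Odds supermartingales).** *Suppose $s(P^\star)\le a$. There are $c_1,C_1>0$, independent of $a$, $b$ and the schedule, such that*

$$
O_t(I_{\rm far},I_{\rm mid})\,e^{c_1G_t-C_1aT_t}
\qquad\text{and}\qquad
O_t(I_1,I_2)\,e^{-C_1b(G_t+aT_t)}
$$

*are supermartingales.*

*Proof.* Let $k_-:=k(\cdot|-M)$. By (7), $|m_{Q'}-k_-|\le s(Q')\,\ell\,m_{Q''}$ for all $Q',Q''$.

*Step 1: the far pair.* Take $I=I_{\rm far}=[M/2,M]$ and $I'=I_{\rm mid}=[-M/2,0]$ in Lemma 1. The function $g=k_-/m_Q$ is defined on all of $\mathbb R$, and

$$
-g'=g^2\int2Ms(\theta)\frac{k(\cdot|\theta)}{k_-}\,Q(d\theta)\ge2M\rho^{-3}s(Q).
$$

Let $\Psi_\theta$ be the distribution function of $k(\cdot|\theta)\,d\mu$. It is nonincreasing in $\theta$, by the monotone likelihood ratio property. The distribution function of $m_{I'}$ is therefore at least $\Psi_0$, and that of $m_I$ is at most $\Psi_{M/2}$. The quantile coupling gives

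$$
\int(m_{I'}-m_I)\,g\,d\mu\ge2Ms(Q)\int_{\mathbb R}\rho^{-3}(\Psi_0-\Psi_{M/2})\,dx=c\,s(Q),
$$

where $c>0$ because $\Psi_0\ne\Psi_{M/2}$. Also $|m^\star/m_Q-g|\le a\ell$. Hence the integral in (3) is at most $Ca-c\,s(Q)$.

Since $s\ge1/4$ on $I'$, we have both $s(Q)\ge s_{t-1}/4$ and $s(Q)\ge1/(4r_tD)$. By (8), the right side of (3) is at most

$$1+w_t\big[C_1a-c_1(s_{t-1}+1/r_t)\big].$$

*Step 2: the near pair.* Take $I=I_1$ and $I'=I_2$. Then

$$|m_I-m_{I'}|\le3b\,\ell\,k_-,\qquad |m^\star/m_Q-1|\le(a+s(Q))\,\ell .$$

Since $\int(m_I-m_{I'})\,d\mu=0$, the integral in (3) is at most $Cb(a+s(Q))$. Moreover, $s(Q)\le s_{t-1}+1/(r_tD)$. By (8), after enlarging $C_1$, the right side of (3) is at most

$$1+C_1b\,w_t(a+s_{t-1}+1/r_t).$$

Both claims follow from $1+y\le e^y$. ∎

### A.3 Proof of Theorem 2

*Step 1: constants and a good event.* The density bounds on $P_0$ give $C_0\ge1$ that bounds both initial odds, for every $b\le1/2$. Set

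$$
\lambda=\max\{1,C_1/c_1\},\qquad R=2C_0/\varepsilon,\qquad R'=2Re^{2C_1},
$$

$$
a=\lambda^{-1}(R'n)^{-1/3},\qquad b=R'\lambda a .
$$

Then $a$ has the stated form, $s(P^\star)=a$, and $\lambda^2a^2n=1/b$. Also $b\le1/2$ when $n\ge8R'^2$.

Apply Ville's maximal inequality to the two nonnegative supermartingales. With probability at least $1-\varepsilon$, for all $t$,

$$
O_t(I_{\rm far},I_{\rm mid})\le Re^{C_1aT_t-c_1G_t},\qquad
O_t(I_1,I_2)\le Re^{C_1b(G_t+aT_t)}. \tag{9}
$$

We work on this event.

*Step 2: the atom stays masked.* We prove by induction that $G_t\ge\lambda aT_t$. This is trivial at $t=0$. Assume it at $t-1$, and distinguish three cases.

1. If $T_t\ge\lambda an$, then (2) gives $G_t\ge T_t^2/n\ge\lambda aT_t$.
2. If $T_t<\lambda an$ and $G_{t-1}\ge1/b$, then $G_t\ge\lambda^2a^2n\ge\lambda aT_t$.
3. If $G_{t-1}<1/b$, the induction hypothesis gives $b(G_{t-1}+aT_{t-1})\le2$. By (9), $O_{t-1}(I_1,I_2)\le R'/2\le R'-1$. Hence $P_{t-1}(s>b)\ge1/R'$, and so $s_{t-1}\ge b/R'=\lambda a$. Therefore $G_t\ge G_{t-1}+\lambda aw_t\ge\lambda aT_t$.

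The first bound in (9) now gives $P_t(I_{\rm far})\le R\,P_t(I_{\rm mid})$ for all $t$. This inequality is linear in $P_t$, so every convex combination satisfies

$$\bar P(I_{\rm far})\le R\,\bar P(I_{\rm mid}). \tag{10}$$

*Step 3: from masses to Hellinger distance.* Let $\mathsf a(\theta)$ and $\mathsf b(\theta)$ be the first two moments of $k(\cdot|\theta)\,d\mu$, and let $\mathsf c_j(\theta)$ be its central moments. Then $\mathsf a'=\mathsf c_2>0$, and

$$
\frac{d\mathsf b}{d\mathsf a}=2\mathsf a+\frac{\mathsf c_3}{\mathsf c_2},\qquad
\frac d{d\theta}\frac{d\mathsf b}{d\mathsf a}=\frac{\mathsf c_2\mathsf c_4-\mathsf c_3^2-\mathsf c_2^3}{\mathsf c_2^2}.
$$

The last numerator is the Gram determinant of $1,x,x^2$. It is positive because $\mu$ has at least three support points. Thus $\mathsf b$ is a strictly convex function of $\mathsf a$. Compare its graph with two lines.

- Let $\phi_1$ be the chord through $\theta=\pm M$ minus $\mathsf b$, rescaled so that $\phi_1\ge\mathbf 1_{I_{\rm mid}}$. Then $\int\phi_1\,dP^\star=0$.
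- Let $\phi_2$ be $\mathsf b$ minus the line through $\theta=-M$ and $\theta=M/2$, rescaled so that $\phi_2(M)=1$. Then $\phi_2\le\mathbf 1_{I_{\rm far}}$ and $\int\phi_2\,dP^\star=a$.

Each $\phi_i(\theta)$ is the mean of a fixed quadratic polynomial $\pi_i$ under $k(\cdot|\theta)$. By Cauchy–Schwarz,

$$
\Big|\int\phi_i\,d(\bar P-P^\star)\Big|\le h(\bar P)\Big(2\int\pi_i^2(m_{\bar P}+m^\star)\,d\mu\Big)^{1/2}\le Ch(\bar P).
$$

Together with (10), this gives

$$a-Ch(\bar P)\le\bar P(I_{\rm far})\le R\,\bar P(I_{\rm mid})\le CR\,h(\bar P).$$

Hence $h(\bar P)\ge a/(2CR)$, which is the claimed bound. ∎

**Remark A.2 (Smooth truths and reorderings).** Steps 1 and 2 use only $s(P^\star)\le a$. Approximating $(1-a/2)\delta_{-M}+(a/2)\delta_M$ weakly gives a truth with a smooth positive density such that $s(P^\star)\le a$, $\int\phi_2\,dP^\star\ge a/3$ and $\int\phi_1\,dP^\star\le a/(6R)$. Step 3 then gives the same bound with another constant.

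For $N$ runs on data-independent reorderings of one sample, take $\varepsilon=1/(2N)$ and apply a union bound. If $n\ge CN^2$, then with probability at least $1/2$, (10) holds for every average across runs. Each such average has $h\ge cN^{-4/3}n^{-1/3}$.

## Appendix B. Proofs of the Gaussian upper bounds

Here $B_t\equiv1$, $X_t:=X_{t,1}$, and $n$ is sufficiently large. We write $\|\cdot\|_p$ for the norm of $L^p(m^\star d\mu)$. All bounds are uniform in $P^\star$. The weights and $\omega$ are as in Theorem 3, so in particular $\omega\le1/2$.

### B.1 A coarse bound for the feedback

**Lemma B.1 (Smoothing).** *For $T\ge1$, there is $Q$ with $\mathrm{KL}(Q\|P_0)\le C+\log T$ and $K(Q)+\|z_Q\|^2\le C/T^2$.*

*Proof.* Split $\Theta$ into $\lceil T\rceil$ equal intervals $I$, and set $Q=\sum_IP^\star(I)P_0(\cdot|I)$. Then $dQ/dP_0\le CT$. By (7), $|z_Q|\le\ell/T$. Finally, $K(Q)\le\chi^2(m^\star\|m_Q)\le\int\rho\,z_Q^2\,m^\star d\mu$. ∎

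**Lemma B.2 (Coarse last-iterate bound).** *For $1\le t\le n$,*

$$
[\![K(P_t)]\!]\le C\Big[\frac{\log(2+T_t)}{1+T_t}+\omega\Big(1+\log\frac{T_t}{w_t}\Big)\Big].
$$

*Proof.* Since $K\le C$ always, assume $T_t\ge1$. Put $H_u=T_t-T_u$ and $\alpha_u=w_u/H_{u-1}$. Take $Q_0$ from Lemma B.1 with $T=T_t$, and let

$$Q_u=(1-\alpha_u)Q_{u-1}+\alpha_uP_u .$$

Then $\alpha_t=1$ and $Q_t=P_t$. Define $\Phi_u=K(Q_u)+\mathrm{KL}(Q_u\|P_u)/H_u$ for $u<t$, and $\Phi_t=K(P_t)$. Convexity and $1-\alpha_u=H_u/H_{u-1}$ give

$$
\Phi_u\le K(Q_{u-1})+\alpha_u\big[K(P_u)-K(Q_{u-1})\big]+\frac{\mathrm{KL}(Q_{u-1}\|P_u)}{H_{u-1}}.
$$

Let $Y_u=m_{Q_{u-1}}(X_u)/m_{u-1}(X_u)-1$. We use three estimates.

- Since $m_u\ge(1-w_u)m_{u-1}$, we have $K(P_u)\le K(P_{u-1})+2w_u$.
- Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we have $\mathrm{KL}(Q_{u-1}\|P_u)\le\mathrm{KL}(Q_{u-1}\|P_{u-1})-w_uY_u+w_u^2\rho(X_u)^2$.
- Since $y\ge\log(1+y)$, we have $\mathbb E_{u-1}Y_u\ge K(P_{u-1})-K(Q_{u-1})$.

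Together they yield

$$
\Phi_u\le\Phi_{u-1}-\alpha_u(Y_u-\mathbb E_{u-1}Y_u)+3\alpha_uw_u\rho(X_u)^2. \tag{11}
$$

With $\Sigma=\sum_{u\le t}\alpha_uw_u$, it follows that $\mathbb E\Phi_u\le\Phi_0+C\Sigma$.

Pinsker's inequality gives $Y_u^2\le2\rho(X_u)^2H_{u-1}\Phi_{u-1}$. The martingale terms in (11) therefore have total variance at most $C\Sigma(\Phi_0+\Sigma)$. Summing (11) gives $[\![\Phi_t]\!]\le C(\Phi_0+\Sigma)$.

Finally, $\alpha_u\le\log(H_{u-1}/H_u)$ for $u<t$, so $\Sigma\le\omega(1+\log(T_t/w_t))$. Lemma B.1 bounds $\Phi_0$. ∎

### B.2 Representing the update in $\mathcal H$

**Lemma B.3 (Hermite representation).** *There are $\Lambda=\Lambda_n^{C}$ and functions $\bar\zeta,\bar\eta$ with $\|\bar\zeta\|_8\le\Lambda$ and $\|\bar\eta\|_8\le n^{-2}$ such that, for every $Q$ and $p\in\{1,2,3\}$,*

$$
\Big(\frac{k(x|\theta)}{m_Q(x)}-1\Big)^p=\langle\zeta_p(x,Q),\kappa_\theta\rangle+\eta_p(x,Q,\theta),
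$$

*where $\zeta_p$ is measurable, $\|\zeta_p(x,Q)\|\le\bar\zeta(x)$, and $|\eta_p(x,Q,\theta)|\le\bar\eta(x)$. Moreover, $z=z_Q$ satisfies*

$$
K(Q)\le\Big\|\frac{z^2}{1+z}\Big\|\le C\min\{\Lambda^2\|z\|^2,\ \Lambda^5K(Q)\}+Cn^{-4}. \tag{12}
$$

*Proof.* *Step 1: the representation.* Let $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iZ)^j$, with $Z\sim N(0,1)$, be the Hermite polynomials. Then

$$
\langle\mathrm{He}_j,\kappa_\theta\rangle=\theta^j,\qquad
k(x|\theta)^p=\sum_{j\ge0}\frac{p^{j/2}\,\mathrm{He}_j(\sqrt p\,x)}{j!}\,\theta^j .
$$

Mixtures over $\Theta$ are uniformly sub-Gaussian. Hence, for $p\le3$,

$$\|\mathrm{He}_j(\sqrt p\,\cdot)\|_{16}\le C^j\sqrt{j!}. \tag{13}$$

Truncate the series at $J=\lceil5\log n/\log\log n\rceil$, and represent each $\theta^j$ by $\mathrm{He}_j\in\mathcal H$. By (13), the $\mathcal H$-norm of this representer, as a function of $x$, has $L^{16}$-norm at most $C^J$. The supremum over $\theta$ of the remainder has $L^{16}$-norm at most

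$$\sum_{j>J}\frac{C^j}{\sqrt{j!}}=n^{-5/2+o(1)}.$$

Now expand $(k/m_Q-1)^p$ binomially. The constant term is represented exactly, because $\langle1,\kappa_\theta\rangle=1$. Since $k(x|0)=1$, we have $1/m_Q\le\rho$. Hölder's inequality gives the stated envelopes.

*Step 2: the norm comparison.* Integrate the representation for $P^\star$ and $p=1$ against $Q-P^\star$. This gives $|z(x)|\le\bar\zeta(x)\|z\|+2\bar\eta(x)$, so

$$\|z\|_8\le\Lambda\|z\|+2n^{-2}.$$

Interpolation gives $\|z\|\le\|z\|_1^{3/7}\|z\|_8^{4/7}$. Hence also

$$\|z\|_8\le(2\Lambda)^{7/3}\|z\|_1+4n^{-2}.$$

By Pinsker's inequality, $\|z\|_1^2\le2K(Q)$. These bounds prove (12), because

$$K(Q)\le\chi^2(m^\star\|m_Q)=\Big\|\frac{z^2}{1+z}\Big\|_1\le\Big\|\frac{z^2}{1+z}\Big\|\le\|\rho\|_4\|z\|_8^2 .$$

∎

Define the convex potential

$$U(\nu):=\log\int e^{\langle\nu,\kappa_\theta-1\rangle}P_0(d\theta).$$

Its gradient is $\nabla U(\nu)=z_{\Pi_\nu}$. Its Hessian is the covariance of $\kappa_\theta$ under $\Pi_\nu$. Thus $U$ is $L$-smooth, where $L$ is a constant bounding $\|\rho\|^2$.

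**Lemma B.4 (PR as perturbed gradient descent).** *There is an adapted sequence in $\mathcal H$ with $\nu_0=0$ and*

$$\nu_t=\nu_{t-1}-w_t\nabla U(\nu_{t-1})+w_t\xi_t+w_te_t,$$

*where $\mathbb E_{t-1}\xi_t=0$ and*

$$
[\![\xi_t]\!]\le\Lambda,\qquad
[\![e_t]\!]\le C\Lambda^5\big(\omega+[\![K(P_{t-1})]\!]\big),\qquad
[\![z_{P_t}-\nabla U(\nu_t)]\!]\le C\omega .
$$

*Proof.* Write $\zeta_p=\zeta_p(X_t,P_{t-1})$ and $\xi_t=\zeta_1-\mathbb E_{t-1}\zeta_1$. Then $[\![\xi_t]\!]\le\Lambda$. Define

$$
\nu_t-\nu_{t-1}=w_t\Big(\frac{m^\star}{m_{t-1}}-1\Big)+w_t\xi_t-\frac{w_t^2}2\zeta_2+\frac{w_t^3}3\zeta_3 .
$$

Let $W(\theta)=k(X_t|\theta)/m_{t-1}(X_t)-1$. Then $\log(dP_t/dP_{t-1})=\log(1+w_tW)$, and

$$\mathbb E_{t-1}W(\theta)=\langle m^\star/m_{t-1}-1,\kappa_\theta\rangle .$$

For $y\ge-1/2$, we have $|\log(1+y)-y+y^2/2-y^3/3|\le y^4$. Lemma B.3 therefore gives

$$
\sup_\theta\big|\log(1+w_tW(\theta))-\langle\nu_t-\nu_{t-1},\kappa_\theta\rangle\big|\le\omega^4\rho(X_t)^4+\bar\eta(X_t)+n^{-2}.
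$$

Consequently $\sigma_t:=\sup_\theta|\log(dP_t/dP_0)-\langle\nu_t,\kappa_\theta\rangle|$ satisfies

$$[\![\sigma_t]\!]\le C(n\omega^4+n^{-1})\le C\omega .$$

Since $dP_t/d\Pi_{\nu_t}\ge e^{-2\sigma_t}$, we have $\int|dP_t-d\Pi_{\nu_t}|\le4\sigma_t$. Thus $\|z_{P_t}-\nabla U(\nu_t)\|\le4\sqrt L\,\sigma_t$, which proves the third bound.

With $z=z_{P_{t-1}}$, we have $m^\star/m_{t-1}-1=-z+z^2/(1+z)$. The stated recursion therefore holds with

$$
e_t=\big[\nabla U(\nu_{t-1})-z\big]+\frac{z^2}{1+z}-\frac{w_t}2\zeta_2+\frac{w_t^2}3\zeta_3 .
$$

The bound on $e_t$ follows from the third bound and (12). ∎

### B.3 Inverse-square forgetting

**Lemma B.5 (One noiseless block).** *Let $y_i=y_{i-1}-w_i\nabla U(y_{i-1})$ for $1\le i\le N$, with $0<w_i\le\omega<1/L$ and $\tau=\sum_iw_i$. Suppose $p,g\in\mathcal H$ and $\gamma\ge0$ satisfy $U(y)\ge U(p)+\langle g,y-p\rangle-\gamma$ for all $y$. Then*

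$$
(1-L\omega)\|\nabla U(y_N)\|^2\le\|g\|^2+\frac{2\gamma}\tau+\frac{\|y_0-p\|^2}{\tau^2}.
$$

*Proof.* Write $\nabla_i=\nabla U(y_i)$. Co-coercivity of the gradient gives

$$\|\nabla_i\|^2-\|\nabla_{i-1}\|^2\le\Big(1-\frac2{Lw_i}\Big)\|\nabla_i-\nabla_{i-1}\|^2\le0 .$$

Let $t_i=w_1+\dots+w_i$, and set

$$\mathcal E_i=\tfrac12\|y_i-p\|^2+t_i[U(y_i)-U(p)].$$

Convexity and the descent inequality give

$$
\mathcal E_i-\mathcal E_{i-1}\le\Big[\frac{w_i^2}2-t_iw_i\Big(1-\frac{L\omega}2\Big)\Big]\|\nabla_{i-1}\|^2
\le-(1-L\omega)\frac{t_i^2-t_{i-1}^2}2\|\nabla_N\|^2 .
$$

The last step uses $t_i^2-t_{i-1}^2=2t_iw_i-w_i^2\ge t_iw_i$.

The hypothesis and completion of the square give $\mathcal E_N\ge-\frac12\tau^2\|g\|^2-\tau\gamma$. Summing over $i$ proves the claim. ∎

### B.4 Proof of Theorem 3

*Step 1: the perturbation created in one block.* In block $j$, run noiseless gradient descent $y_t$ with the same weights, starting from the value of $\nu$ just before the block. Let $p_j$ be its endpoint. Let $d_j$ be the value of $\nu$ at the end of the block minus $p_j$.

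The map $y\mapsto y-w_t\nabla U(y)$ is nonexpansive, and $\xi_t$ is conditionally centered. Hence

$$
[\![\nu_t-y_t]\!]\le\big([\![\nu_{t-1}-y_{t-1}]\!]^2+w_t^2\Lambda^2\big)^{1/2}+w_t[\![e_t]\!].
$$

Induction over the block and Lemma B.4 give

$$[\![d_j]\!]\le\Lambda\sqrt{v_j}+C\Lambda^5f_j. \tag{14}$$

*Step 2: forcing.* For any $Q$ and $\nu$, the Gibbs variational inequality gives

$$
U(y)-U(\nu)=\log\int e^{\langle y-\nu,\kappa_\theta-1\rangle}\,d\Pi_\nu\ge\langle z_Q,y-\nu\rangle-\mathrm{KL}(Q\|\Pi_\nu).
$$

The first block starts at $0$. Lemma B.5 and (4) therefore give

$$(1-L\omega)\|\nabla U(p_1)\|^2\le2\mathcal F(\tau_1).$$

*Step 3: memory.* Block $j+1$ starts at $p_j+d_j$. Apply Lemma B.5 pathwise, with $p=p_j$, $g=\nabla U(p_j)$ and $\gamma=0$:

$$
(1-L\omega)\|\nabla U(p_{j+1})\|^2\le\|\nabla U(p_j)\|^2+\frac{\|d_j\|^2}{\tau_{j+1}^2}.
$$

For large $n$, we have $(1-L\omega)^{-S}\le2$. Also $\|\nabla U(\nu_n)\|\le\|\nabla U(p_S)\|+L\|d_S\|$. Since $\tau_{S+1}=1$,

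$$
\|\nabla U(\nu_n)\|^2\le C\Big[\mathcal F(\tau_1)+\sum_{j=1}^S\frac{\|d_j\|^2}{\tau_{j+1}^2}\Big].
$$

Take expectations and insert (14). By (12) and Lemma B.4,

$$\mathbb EK(P_n)\le C\Lambda^2\big(\mathbb E\|\nabla U(\nu_n)\|^2+\omega^2\big),$$

and (5) follows. ∎

### B.5 Proof of Theorem 4

*Step 1: the schedule terms.* The chosen $\omega$ lies in $[n^{-1/2},n^{-1/3}]$. Take $S=\lceil\log n\rceil$ blocks whose sizes differ by at most one. Under (6), the weights in two adjacent blocks differ by a bounded factor, and $w_n=\omega/n$. Hence, for $1\le j\le S$,

$$
\tau_1\asymp\frac{n\omega}{\log n},\qquad \tau_j\le C\tau_{j+1},\qquad \frac{v_j}{\tau_j^2}\le\frac{C\log n}n\le C\omega^2\log n .
$$

Since $T_t/w_t\le n^2$, Lemma B.2 gives

$$[\![K(P_t)]\!]\le C\log n\,\big[(1+T_t)^{-1}+\omega\big].$$

The sum $\sum_{t\in\mathcal B_j}w_t/(1+T_{t-1})$ is at most $C\log n$ for $j=1$, and at most $\tau_j/\tau_1$ for $j\ge2$. Moreover, $n\omega^2\ge1$ implies $1/\tau_1\le C\omega\log n$. Thus $f_j/\tau_j\le C\omega\log^3n$ for every $j$.

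Definition (4) gives $\mathcal F(\tau_1)\le C(\log n)^2\mathcal F(n\omega)$. Theorem 3 now yields

$$\mathbb EK(P_n)\le\Lambda_n^C\big[\mathcal F(n\omega)+\omega^2\big]. \tag{15}$$

*Step 2: the forcing exponent.* Put $T=n\omega\in[n^{1/2},n^{2/3}]$. For arbitrary $P^\star$, take $\nu=0$ and the measure $Q$ of Lemma B.1. Then $\mathcal F(T)\le C(\log T)/T$.

Now let $\beta>0$ and $P^\star\in\mathcal P_\beta(A)$. Let $J$ be the least integer with $J!\ge T$. Then $J!\le JT$ and $J\le C\log n/\log\log n$. Take $Q=P^\star$ and $\nu=\sum_{1\le j\le J}g_j\mathrm{He}_j$. By (13),

$$\|\nu\|\le C^J(J!)^{(1-\beta)/2}.$$

The remainder $\Delta(\theta)=\sum_{j>J}g_j\theta^j$ satisfies $\sup_\Theta|\Delta|\le C^J(J!)^{-\beta/2}$, and $d\Pi_\nu/dP^\star\propto e^{-\Delta}$. Hoeffding's lemma gives

$$
\mathrm{KL}(P^\star\|\Pi_\nu)=\log\int e^{-(\Delta-\int\Delta\,dP^\star)}\,dP^\star\le\tfrac12\sup_\Theta|\Delta|^2 .
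$$

In both cases, $\mathcal F(T)\le\Lambda_n^C\,T^{-1-\beta}$.

*Step 3: the balance.* For $\omega=n^{-(1+\beta)/(3+\beta)}$,

$$(n\omega)^{-1-\beta}=\omega^2=n^{-2(1+\beta)/(3+\beta)}.$$

Substitution in (15) completes the proof. ∎
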